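\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{\textbf{Random Weights Select Coarse Subdivisions\\ in Log-Concave Density Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The log-concave maximum likelihood estimate for $n$ weighted points in $\RR^d$ is piecewise log-linear on a regular subdivision. Robeva, Sturmfels and Uhler showed that every regular subdivision has positive probability when the weights are drawn uniformly from the simplex, and they observed in experiments that coarse subdivisions are favored. We prove a quantitative form of this observation. Fineness is measured by the rank of the subdivision, that is, the dimension of its secondary cone. This is the number of free parameters of the estimate, and it ranges from $d+1$ to $n$. For fixed $d\geq 2$ and every point configuration, uniformly random weights give rank at most $n^{(d-1)/(d+1)}$ times a power of $\log n$, with high probability. The exponent is attained by points on a sphere. In particular, triangulations that use all points have stretched-exponentially small probability, and the largest expected number of cells for a convex $n$-gon is $n^{1/3+o(1)}$.
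\end{abstract}

\section{Introduction}

Fix $d\geq 2$. Consider points $X=(x_1,\ldots,x_n)$ that affinely span $\RR^d$, with repetitions allowed, and positive weights $w=(w_1,\ldots,w_n)$. The log-concave maximum likelihood estimate (MLE) is the solution $\hat f$ of the following problem:
\begin{equation}\label{eq:mle}
\hbox{Maximize}\quad \sum_{i=1}^n w_i\log f(x_i)\quad\hbox{over all log-concave probability densities $f$ on $\RR^d$.}
\end{equation}
By work of Cule, Samworth and Stewart \cite{CSS}, the support of $\hat f$ is the polytope $P=\conv(X)$, and $\log\hat f$ is piecewise linear. Its domains of linearity are the cells of a regular subdivision $\Delta(w)$ of $X$. Thus the weights select a face of the secondary polytope $\Sigma(X)$.

Robeva, Sturmfels and Uhler \cite{RSU} initiated the study of the map $w\mapsto\Delta(w)$. They recast (\ref{eq:mle}) as linear optimization over a convex set, the Samworth body of $X$, and they proved that each regular subdivision is selected by an open set of weights. They also found, by simulation, that these sets differ greatly in size.

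\begin{example}\label{ex:hexagon}\rm
In \cite[Example 4.2]{RSU}, the configuration $X$ is a convex hexagon and $w$ is uniform on the probability simplex. Adding up the frequencies reported there, one finds that $\Delta(w)$ has zero, one, two or three diagonals in about $30.5\%$, $46.6\%$, $20.2\%$ and $2.7\%$ of the trials. The trivial subdivision is over ten times as frequent as all $14$ triangulations together.
\end{example}

The aim of this paper is to show that a preference for coarse subdivisions holds for all large configurations, and to determine how strong it is. Let $V_\Delta$ be the vector space of continuous functions on $P$ that are affine on each cell of $\Delta$. We call
$$\rank(\Delta)\,=\,\dim V_\Delta$$
the {\em rank} of $\Delta$. The face of $\Sigma(X)$ indexed by $\Delta$ has dimension $n-\rank(\Delta)$. The trivial subdivision has rank $d+1$, a triangulation with $k$ vertices has rank $k$, and a dissection of a convex polygon by $k$ diagonals has rank $k+3$. Statistically, the rank counts the parameters that are fitted once $\Delta$ has been selected. For distinct points, every value from $d+1$ to $n$ has positive probability, by \cite[Theorem 1.2]{RSU}. Our main result is the following.

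\begin{theorem}\label{thm:main}
Let $d\geq 2$ and $n\geq d+1$, and let $w$ be uniformly distributed on the probability simplex. There are constants $c,C>0$, depending only on $d$, with these properties.
\begin{enumerate}
\item[(a)] For every configuration $X$ of $n$ points that affinely span $\RR^d$, and every $L\geq\log n$,
$$\PP\Bigl(\rank\Delta(w)\,>\,C L^C\, n^{\frac{d-1}{d+1}}\Bigr)\;\leq\; Ce^{-L}.$$
In particular, the expected rank is at most $C(\log n)^C\, n^{\frac{d-1}{d+1}}$.
\item[(b)] There is a configuration of $n$ distinct points on the unit sphere in $\RR^d$ for which the expected rank is at least $c\,n^{\frac{d-1}{d+1}}$.
\end{enumerate}
\end{theorem}

Part (a) needs no sampling model, moment condition or general position for $X$. Uniform weights on the simplex are those of the Bayesian bootstrap \cite{Rub}, so it applies to the Bayesian bootstrap of the log-concave MLE for any data set that affinely spans $\RR^d$. The exponent has a statistical meaning. The number of parameters per observation is $n^{-2/(d+1)}$, which is the minimax rate for log-concave density estimation in squared Hellinger distance, up to logarithms \cite{KS,KDR}. The theorem has two limitations. It concerns random weights, and makes no claim about exactly equal weights. Also, it bounds the rank, which determines the number of cells for convex polygons but not in general.

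We know of no earlier upper bound of order $o(n)$ for the rank. The algebraic side of \cite{RSU} was developed in \cite{GHK}, and the algorithmic side in \cite{ADSSV}. In convex regression, dimensions of faces appear as degrees of freedom through Stein's identity \cite{MW,CLS}; Proposition~\ref{prop:dof} is a counterpart of those results. The tendency of an unpenalized MLE to use few parameters was named {\em self-regularization} by Polyanskiy and Wu \cite{PW}, who studied mixture models; see also \cite{HSW}. The closest precedent for our theorem is due to Jiang \cite{Jia}, who showed that random Gamma weights make the Gaussian mixture MLE of a random sample exactly sparse.

The paper has four further sections. Section 2 gives a formula for the probability of a subdivision, and two exponential moment inequalities. The first inequality says that few sample points can be surrounded by cells of small total mass. The second bounds the rank in terms of how well the optimal heights can be guessed. In Section 3 we construct short lists of good guesses. In Section 4 we prove Theorem~\ref{thm:main}(a), and we derive consequences for $f$-vectors and triangulations. Section 5 contains the proof of Theorem~\ref{thm:main}(b) and some open problems.

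\section{The Probability of a Subdivision}

Throughout, $c$ and $C$ are positive constants that depend only on $d$. They may change from line to line. We refer to \cite{DRS} for background on regular subdivisions.

The {\em tent function} of a height vector $y\in\RR^n$ is the concave function on $P$ given by
\begin{equation}\label{eq:tent}
h_y(x)\,=\,\max\Bigl\{\lambda\cdot y\;:\;\lambda\in\RR^n_{\geq0},\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Bigr\}.
\end{equation}
Following \cite{RSU}, we call $y$ {\em relevant} if $h_y(x_i)=y_i$ for all $i$. The maximal domains of linearity of $h_y$ are the {\em cells} of a regular subdivision $\Delta$. Each cell is marked by all points of $X$ that it contains. We identify a function $u\in V_\Delta$ with its vector of values $u_i=u(x_i)$, so that $V_\Delta\subseteq\RR^n$. The relevant vectors that induce $\Delta$ form an open convex cone $\cC_\Delta$ in $V_\Delta$, the {\em secondary cone}.

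Set $G(y)=\int_Pe^{h_y}dx$. The Samworth body is $\{y:G(y)\leq1\}$. For $w\in\RR^n_{>0}$ with sum $W$, the function $w\cdot y-G(y)$ has a unique maximizer $y(w)$. This vector is relevant, and $e^{h}/W$ is the MLE, where $h=h_{y(w)}$. These facts are \cite[Theorem 2.2 and Proposition~2.3]{RSU}, after merging repeated points and rescaling $w$. We write
$$d\mu=e^{h}dx,\qquad t=\max h-h,\qquad t_i=t(x_i).$$
So $\mu$ is a measure on $P$ of total mass $W$. Rescaling $w$ does not change $\Delta(w)$. From now on we therefore take $w_1,\ldots,w_n$ to be {\em independent standard exponential} random variables, which makes $w/W$ uniform on the simplex.

It will be important to vary the reference measure. Let $\rho$ be a Borel function on $P$ that lies between two positive constants, and put $G_\rho(y)=\int_P\rho\, e^{h_y}dx$. Fix $\Delta$ and $y\in\cC_\Delta$. For $x$ in the interior of a cell $\sigma$, let $\Lambda(x)$ be the set of maximizers in (\ref{eq:tent}). These are the feasible $\lambda$ such that $\lambda_i=0$ whenever $x_i\notin\sigma$. They satisfy $\lambda\cdot u=u(x)$ for all $u\in V_\Delta$. We define
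$$F_\rho(y)\,=\,\Bigl\{\int_P\lambda(x)\,\rho(x)\,e^{h_y(x)}dx\;:\;\lambda\hbox{ measurable},\ \lambda(x)\in\Lambda(x)\hbox{ a.e.}\Bigr\}\;\subset\;\RR^n_{\geq0}.$$
This is a weighted version of the Minkowski integral of Billera and Sturmfels \cite{BS}. The coordinates of any vector in $F_\rho(y)$ sum to $G_\rho(y)$.

\begin{lemma}\label{lem:fiber}
Let $y\in\cC_\Delta$. The set $F_\rho(y)$ is the subdifferential of $G_\rho$ at $y$, and its affine span is a translate of $V_\Delta^\perp$. If $y'$ is any relevant vector, $w\in F_\rho(y)$ and $w'\in F_\rho(y')$, then
\begin{equation}\label{eq:monotone}
(w-w')\cdot(y-y')\;\geq\;\int_P(h_y-h_{y'})(e^{h_y}-e^{h_{y'}})\,\rho\,dx .
\end{equation}
In particular, the sets $F_\rho(y)$ for distinct relevant vectors $y$ are disjoint.
\end{lemma}

\begin{proof}
The admissible functions $\lambda$ form a convex, weakly compact set in $L^2$, so $F_\rho(y)$ is convex and compact. Its support function at $u\in\RR^n$ is $\int_P\max_{\lambda\in\Lambda(x)}(\lambda\cdot u)\,\rho\,e^{h_y}dx$. By (\ref{eq:tent}) and dominated convergence, this is the directional derivative of the convex function $G_\rho$ at $y$. That proves the first claim.

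The width of $F_\rho(y)$ in direction $u$ is zero exactly when $\lambda\cdot u$ is constant on $\Lambda(x)$ for almost all $x$. If $x$ is interior to $\sigma$, then some $\lambda\in\Lambda(x)$ is positive at all points of $X$ in $\sigma$. Hence the condition says that $u$ annihilates all affine dependencies within each cell. This is equivalent to $u\in V_\Delta$.

Finally, $\lambda(x)\cdot y'\leq h_{y'}(x)$ implies $w\cdot(y'-y)\leq\int_P(h_{y'}-h_y)\rho\, e^{h_y}dx$. Adding the same inequality with the roles exchanged gives (\ref{eq:monotone}).
\end{proof}

For $\rho=1$, the cone over $F_\rho(y)$ is the normal cone described in \cite[Theorem 3.7]{RSU}. The lemma shows that its dimension is constant on $\cC_\Delta$, which was asked in \cite[Problem 3.10]{RSU}; the value is $n-\rank(\Delta)+1$. The optimality condition for $y(w)$ now reads
\begin{equation}\label{eq:transport}
w_i\,=\,\int_P\lambda_i(x)\,d\mu(x)\qquad\hbox{for some choice of }\lambda(x)\in\Lambda(x).
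\end{equation}
In words, each sample point collects its weight from the cells that contain it.

Let $H_\rho(y)$ be the quadratic form $u\mapsto\int_Pu^2\rho\, e^{h_y}dx$ on $V_\Delta$. Determinants and volumes below refer to the Euclidean structures that $V_\Delta$ and $V_\Delta^\perp$ inherit from $\RR^n$.

\begin{theorem}\label{thm:formula}
For every Borel set $Y\subseteq\cC_\Delta$, we have
\begin{equation}\label{eq:formula}
\PP\Bigl(w\in\bigcup_{y\in Y}F_\rho(y)\Bigr)\;=\;\int_Y\det H_\rho(y)\cdot\vol_{n-\rank(\Delta)}\bigl(F_\rho(y)\bigr)\cdot e^{-G_\rho(y)}\,dy .
\end{equation}
For $\rho=1$ and $Y=\cC_\Delta$, this is the probability that $\Delta(w)=\Delta$.
\end{theorem}

\begin{proof}
The restriction of $G_\rho$ to $\cC_\Delta$ is smooth, with positive definite Hessian $H_\rho(y)$. Its gradient $\Gamma$ is therefore a diffeomorphism onto an open subset of $V_\Delta$. The orthogonal projection $\pi:\RR^n\to V_\Delta$ maps $F_\rho(y)$ to the point $\Gamma(y)$. The density of $w$ has the constant value $e^{-G_\rho(y)}$ on $F_\rho(y)$. Now integrate along the fibers of $\pi$, and change variables by $\Gamma$.
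\end{proof}

Our first exponential inequality comes from comparing two choices of $\rho$.

\begin{proposition}\label{prop:doubling}
Fix a Borel set $Z\subseteq P$. Let $A_Z$ be the set of indices $i$ such that every cell of $\Delta(w)$ containing $x_i$ is a subset of $Z$. Then
$$\EE\bigl[\,2^{|A_Z|}\,e^{-\mu(Z)}\bigr]\;\leq\;1 .$$
\end{proposition}

\begin{proof}
For $\theta>0$, let $\rho$ equal $\theta$ on $Z$ and $1$ elsewhere. Fix $\Delta$ of rank $r$, the corresponding set $A=A_Z$, and $y\in\cC_\Delta$. Splitting $P$ into $Z$ and its complement, we write
$$H_\rho(y)=\theta H'+H''\qquad\hbox{and}\qquad F_\rho(y)=\theta F'+F''.$$
The forms $H',H''$ are positive semidefinite, and $F',F''$ are compact convex sets in translates of $V_\Delta^\perp$. Let $\RR^A$ be the coordinate subspace indexed by $A$, and let $k=\dim(V_\Delta\cap\RR^A)$.

A cell that is not contained in $Z$ contains no $x_i$ with $i\in A$. So $\Lambda(x)\perp\RR^A$ for almost all $x\notin Z$. This has two consequences. First, $H''$ vanishes on $V_\Delta\cap\RR^A$. By simultaneous diagonalization, $\det(\theta H'+H'')$ is a polynomial in $\theta$ with nonnegative coefficients that is divisible by $\theta^k$. Second, $F''$ is parallel to a subspace of $(V_\Delta+\RR^A)^\perp$, so
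$$\dim F''\,\leq\,(n-r)-(|A|-k).$$
By Minkowski's theorem on mixed volumes, $\vol_{n-r}(\theta F'+F'')$ is a polynomial in $\theta$ with nonnegative coefficients. It is divisible by $\theta^{|A|-k}$, since a mixed volume vanishes if $F''$ occurs in it more than $\dim F''$ times.

The product of the two polynomials thus grows by a factor of at least $2^{|A|}$ when $\theta$ passes from $1$ to $2$. At the same time, $G_\rho(y)$ grows by $\int_Ze^{h_y}dx$. Hence the expectation in question is at most the sum, over all $\Delta$, of the integrals (\ref{eq:formula}) with $\theta=2$ and $Y=\cC_\Delta$. These are probabilities of disjoint events.
\end{proof}

We next recall a standard fact. An upper semicontinuous log-concave density $f$ with mean zero and identity covariance satisfies $f(z)\leq Ce^{-c|z|}$; see \cite[Theorem 2]{KS}. Also $\max f\geq c$, by Chebyshev's inequality. Let $\xi$ be an affine map that puts $\mu/W$ into this position. We call $z=\xi(x)$ the {\em isotropic coordinates}. In these coordinates the density of $\mu$ lies between $cWe^{-t}$ and $CWe^{-t}$, and we obtain
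\begin{equation}\label{eq:iso}
|\xi(x)|\leq C\bigl(1+t(x)\bigr)\ \hbox{ on }P,\qquad \int e^{t/2}d\mu\leq CW,\qquad \sum_iw_it_i=\int t\,d\mu\leq CW .
\end{equation}
The last equality follows from (\ref{eq:transport}), because $t\in V_\Delta$.

\begin{proposition}\label{prop:dof}
The map $w\mapsto y(w)$ is locally Lipschitz on $\RR^n_{>0}$. For almost all $w$, its Jacobian matrix is $K=\sum_{k=1}^ru^k(u^k)^T$, where $u^1,\ldots,u^r$ is a basis of $V_{\Delta(w)}$ that is orthonormal in $L^2(\mu)$. Moreover,
\begin{equation}\label{eq:dof}
c\sum_i\frac{w_iK_{ii}}{(1+t_i)^2}\;\leq\;\rank\Delta(w)\;\leq\;\sum_iw_iK_{ii}.
\end{equation}
\end{proposition}

\begin{proof}
Let $w$ range over a compact subset of $\RR^n_{>0}$. By (\ref{eq:iso}), the $t_i$ are bounded, and so is the convex function $t$. Since $\int e^h=W$, the vector $y(w)$ is bounded. All differences $h_y-h_{y'}$ lie in one finite-dimensional space of continuous functions, on which the $L^2$ norm and the maximum norm are equivalent. So (\ref{eq:monotone}) gives the Lipschitz property. On the set where $\Delta(w)=\Delta$, we have $y(w)=\Gamma^{-1}(\pi w)$, in the notation of the proof of Theorem~\ref{thm:formula}. The derivatives of the two sides agree almost everywhere on that set. This yields the formula for $K$.

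Let $u\in V_\Delta$. By (\ref{eq:transport}) and Jensen's inequality, $\int u^2d\mu\leq\sum_iw_iu_i^2$. Summing over the basis gives the upper bound in (\ref{eq:dof}).

For the lower bound, apply the first inequality in (\ref{eq:iso}) to the restriction of $\mu$ to a cell $\sigma$. In the isotropic coordinates of that restriction, a point $x_i\in\sigma$ has norm at most $C(1+t_i)$. An affine function $\alpha+\beta\cdot z$ has mean square $\alpha^2+|\beta|^2$. Therefore
$$\frac{u_i^2}{(1+t_i)^2}\;\leq\;\frac{C}{\mu(\sigma)}\int_\sigma u^2d\mu\qquad\hbox{for all }x_i\in\sigma .$$
Multiply by $\int_\sigma\lambda_i\,d\mu$ and sum over $i$ and $\sigma$. The result is $\sum_iw_iu_i^2/(1+t_i)^2\leq C\int u^2d\mu$. Again we sum over the basis.
\end{proof}

Here is the second exponential inequality. It plays the role that the Steiner formula and the Wills functional \cite{Vit} play for Gaussian projections onto convex sets.

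\begin{proposition}\label{prop:steiner}
Fix $\kappa>0$ and nondecreasing $C^1$ functions $g_1,\ldots,g_n:\RR\to\RR$. Write $y=y(w)$, and let $E$ be the event that $\sum_iw_i\,g_i'(y_i)\,u_i^2\geq\kappa\int u^2d\mu$ for all $u\in V_{\Delta(w)}$. Then
$$\EE\Bigl[\mathbf 1_E\,(1+\kappa)^{\rank\Delta(w)}\,e^{-S}\Bigr]\leq1,\qquad\hbox{where}\quad S=\sum_i\Bigl(w_i\bigl(e^{g_i(y_i)}-1\bigr)-g_i(y_i)\Bigr).$$
\end{proposition}

\begin{proof}
Consider the locally Lipschitz map $w\mapsto\tilde w$ given by $\tilde w_i=w_ie^{g_i(y_i(w))}$. It is injective. Indeed, suppose $w\neq w'$ have the same image. Then $w_i>w_i'$ forces $y_i<y_i'$, and $w_i<w_i'$ forces $y_i>y_i'$. So $(w-w')\cdot(y-y')<0$, which contradicts (\ref{eq:monotone}).

Let $D$ be the diagonal matrix with entries $w_ig_i'(y_i)$, and let $U$ have columns $u^1,\ldots,u^r$. The Jacobian determinant of our map equals
$$e^{\sum_ig_i(y_i)}\det(I_n+DUU^T)\;=\;e^{\sum_ig_i(y_i)}\det(I_r+U^TDU).$$
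On $E$, all eigenvalues of $U^TDU$ are at least $\kappa$. By the area formula, the integral of $e^{-\sum_i\tilde w_i}$ times this determinant over $\RR^n_{>0}$ is at most $1$. That is the assertion.
\end{proof}

\section{Approximating the Tent}

We shall apply Proposition~\ref{prop:steiner} to functions $g_i$ that nearly vanish at the optimal heights. These functions must come from a short list that does not depend on $w$. In this section we build that list.

Fix $L\geq\log n$. We write $a\preceq b$ to mean $a\leq CL^Cb$, and we set
$$\delta=n^{-\frac{2}{d+1}},\qquad R\,=\,n^{\frac{d-1}{d+1}}\,=\,n\delta\,=\,\delta^{-\frac{d-1}{2}} .$$
The MLE is equivariant under affine maps. By John's theorem, we may assume $\BB\subseteq P\subseteq d\,\BB$, where $\BB$ is the unit ball. Unlike the isotropic coordinates, these coordinates are not random. Let $\Omega$ be the event that $e^{-2L}\leq w_i\leq2L$ for all $i$. It has probability at least $1-2e^{-L}$, and it implies $W\leq2Ln$. It is convenient to work with the convex function
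$$\varphi=M-h,\qquad\hbox{where }\ M=\lceil\max h\rceil+1 .$$
We have $t+1\leq\varphi<t+2$, and we put $\varphi_i=\varphi(x_i)$.

\begin{lemma}\label{lem:size}
On $\Omega$ we have $1\leq\varphi\leq e^{CL}$ on $P$ and $|M|\leq CL$. The singular values of the linear part of $\xi$ lie between $1/d$ and $e^{CL}$.
\end{lemma}

\begin{proof}
By (\ref{eq:iso}) we have $t_i\leq CW/w_i\leq e^{CL}$, and convexity extends this bound to $P$. Hence $|\xi|\leq e^{CL}$ on $\BB$, which bounds the singular values from above. They are at least $1/d$ because $\mu$ is supported in $d\,\BB$. Finally, $e^{\max h}$ is within a constant factor of $W|\det\xi|$.
\end{proof}

The {\em slope} of a cell is the length of the gradient of $\varphi$ on that cell, in isotropic coordinates. For each $i$, pick a cell of least slope among those containing $x_i$. Let $\ell_i$ be the affine function that agrees with $\varphi$ on this cell, and let $p_i$ be its gradient in isotropic coordinates. We define
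$$N_i\,=\,\min\bigl\{\max\{1,|p_i|\},\,1/\delta\bigr\}.$$
Heights are harder to approximate where the tent is steep. Steep cells have little mass, so the sample points surrounded by them have little total weight. But weights can be tiny, and we need to bound the {\em number} of such points. This is the purpose of Proposition~\ref{prop:doubling}.

\begin{lemma}\label{lem:steep}
With probability at least $1-Ce^{-L}$, the event $\Omega$ holds and $\,\sum_iN_i\preceq n$.
\end{lemma}

\begin{proof}
Let $N$ be a power of two with $2\leq N\leq1/\delta$. There are at most $CL$ such numbers. It suffices to show that $\#\{i:N_i\geq N\}\preceq n/N$ on $\Omega$, outside an event of probability $e^{-2L}$.

Suppose that $\Omega$ holds. In this proof, distances and volumes are measured in isotropic coordinates. By (\ref{eq:iso}), the convex body $B=\{x\in P:\varphi(x)\leq2L\}$ lies in a ball of radius $CL$. Let $B^-$ be the convex set of centers of all closed balls of radius $4L/N$ contained in $B$. Its volume differs from that of $B$ by at most $4L/N$ times the surface area of $B$.

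By the theorem of Bronshtein and Ivanov \cite{BI}, a convex set in the unit ball is within Hausdorff distance $\epsilon\leq 1$ of a polytope with at most $C\epsilon^{-(d-1)/2}$ vertices. So there is a polytope $Q$ within Hausdorff distance $1/N$ of $B^-$ whose number of vertices is $\preceq N^{(d-1)/2}$. By Lemma~\ref{lem:size}, we can take these vertices from a fixed grid of mesh $e^{-CL}$ in the non-random coordinates. If $B^-$ is empty, we take $Q$ empty. Set $Z=P\setminus Q$.

The ball of radius $2L/N$ around any point of $Q$ lies in $B$. If $x$ is in a cell of slope at least $N$, then a step of length $2L/N$ from $x$ along the gradient of that cell ends outside $B$. So all such cells are subsets of $Z$, and $\{i:N_i\geq N\}\subseteq A_Z$. By Steiner's formula, $\vol(B\setminus Q)\preceq1/N$. Using (\ref{eq:iso}), we get
$$\mu(Z)\;\leq\;CW\vol(B\setminus Q)+CWe^{-L}\;\preceq\;n/N .$$

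The set $Z$ belongs to a non-random family $\mathcal Z$ with $\log|\mathcal Z|\preceq N^{(d-1)/2}\leq n/N$. By Proposition~\ref{prop:doubling}, Markov's inequality and a union bound, with probability at least $1-e^{-2L}$ all $Z\in\mathcal Z$ satisfy $|A_Z|\log2\leq\mu(Z)+\log|\mathcal Z|+2L$. The claim follows.
\end{proof}

The next lemma is deterministic. It adapts Dudley's method \cite{Dud} for approximating convex sets, keeping track of the slope.

\begin{lemma}\label{lem:tangent}
Let $\psi$ be a convex function, $N\geq1$ and $0<s\leq1$. Let $\mathcal T$ be a finite set of pairs $(z,p)$ such that
$$p\in\partial\psi(z),\qquad |z|\leq1,\qquad 0\leq\psi(z)\leq1,\qquad N\leq\max\{1,|p|\}\leq2N .$$
Then there is a subset $\mathcal T'\subseteq\mathcal T$ of size at most $CN^{(d-1)/2}s^{-d/2}$ such that, for each $(z,p)\in\mathcal T$, some $(z',p')\in\mathcal T'$ satisfies $\psi(z)-\psi(z')-p'\cdot(z-z')\leq Cs$.
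\end{lemma}

\begin{proof}
The quantity to be bounded is at most $(p-p')\cdot(z-z')$. Suppose first that $N=1$. The vectors $z+p$ are bounded, so they occupy at most $Cs^{-d/2}$ cubes of a grid with mesh $\sqrt s$. We keep one pair for each occupied cube. This suffices because
\begin{equation}\label{eq:minty}
(p-p')\cdot(z-z')\;\leq\;\tfrac14\,\bigl|(z+p)-(z'+p')\bigr|^2 .
\end{equation}

Now let $N>1$, so $|p|\geq N$. Put $\nu=p/|p|$. The subgradient inequality gives $\nu\cdot(z'-z)\leq1/N$ for any two pairs in $\mathcal T$. Hence the distance from $z+\nu$ to the convex hull of all points $z'$ lies between $1-1/N$ and $1$. The points whose distance to this hull is within $CN^{-1/2}$ of $1$ form a set of volume at most $CN^{-1/2}$, by Steiner's formula. So the vectors $z+\nu$ occupy at most $CN^{(d-1)/2}$ cubes of a grid with mesh $N^{-1/2}$. We group the pairs by these cubes.

Any two pairs satisfy $(\nu-\nu')\cdot(z-z')\geq-2/N$. Within one group, we conclude that
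$$|z-z'|^2+|\nu-\nu'|^2\;\leq\;|(z+\nu)-(z'+\nu')|^2+4/N\;\leq\;C/N .$$
Furthermore, $\nu\cdot(z-z')=\nu'\cdot(z-z')+(\nu-\nu')\cdot(z-z')\leq C/N$, so $|\nu\cdot(z-z')|\leq C/N$.

Fix a member $(z_0,p_0)$ of the group. Let $\Theta$ be the symmetric linear map that multiplies $\nu_0$ by $N$ and its orthogonal complement by $\sqrt N$. Our estimates show that $\Theta(z-z_0)$ and $\Theta^{-1}p$ are bounded by $C$ throughout the group. Substituting these vectors for $z$ and $p$ leaves $(p-p')\cdot(z-z')$ unchanged. By (\ref{eq:minty}), we need only $Cs^{-d/2}$ pairs from each group.
\end{proof}

Let $\mathcal A$ be the set of affine functions whose coefficients, in the non-random coordinates, are integer multiples of $e^{-CL}$ of absolute value at most $e^{CL}$. Here $C$ is sufficiently large. Note that $\log|\mathcal A|\preceq1$. A subset $\mathcal L\subseteq\mathcal A$ defines a vector $b(\mathcal L)\in\RR^n_{\geq0}$ by
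$$b_i(\mathcal L)\,=\,\log\max\bigl(\{1\}\cup\{\ell(x_i):\ell\in\mathcal L\}\bigr).$$

\begin{lemma}\label{lem:list}
Suppose that $\Omega$ holds, and let $0<\eta\leq\sqrt\delta$. There is a subset $\mathcal L\subseteq\mathcal A$ of size $\preceq\eta^{-1}\delta^{-(d-2)/2}$ such that
\begin{equation}\label{eq:error}
0\;\leq\;\log\varphi_i-b_i(\mathcal L)\;\preceq\;\eta\sqrt{N_i}+\delta N_i\qquad\hbox{for all }i .
\end{equation}
\end{lemma}

\begin{proof}
All functions in $\mathcal L$ will lie below $\varphi$ on $P$. The difference in (\ref{eq:error}) is then between $0$ and $CL$, by Lemma~\ref{lem:size}. This settles the indices with $N_i=1/\delta$.

We sort the other indices into classes, according to the powers of two $N$ and $T$ with $N\leq N_i<2N$ and $T/2<\varphi_i\leq T$. There are at most $CL^2$ classes. By (\ref{eq:iso}), there is a constant $C_0\geq1$ with $|\xi|\leq C_0\varphi$. For each class, apply Lemma~\ref{lem:tangent} to
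$$\psi(z)=\frac{\varphi\bigl(\xi^{-1}(C_0Tz)\bigr)}{C_0T},\qquad\hbox{the pairs }\Bigl(\frac{\xi(x_i)}{C_0T},\,p_i\Bigr),\qquad s=\max\{\eta\sqrt N,\,\delta N\}\leq1 .$$
This selects some of the functions $\ell_j$. Since $d\geq2$, their number is at most
$$CN^{\frac{d-1}{2}}s^{-\frac d2}\;\leq\;CN^{\frac{d-1}{2}}\,(\eta\sqrt N)^{-1}\,(\delta N)^{-\frac{d-2}{2}}\;=\;C\eta^{-1}\delta^{-\frac{d-2}{2}} .$$
For each $i$ in the class, one of them satisfies $\ell_j(x_i)\geq(1-Cs)\varphi_i$.

By Lemma~\ref{lem:size} and $|p_j|\leq1/\delta$, each selected $\ell_j$ can be replaced by some $\ell\in\mathcal A$ with $\ell_j-\delta\leq\ell\leq\ell_j$ on $P$. Let $\mathcal L$ consist of these replacements, for all classes. As $\delta\leq s\varphi_i$, we still have $e^{b_i(\mathcal L)}\geq(1-Cs)\varphi_i$. If $Cs\leq1/2$, then the difference in (\ref{eq:error}) is at most $2Cs$. Otherwise it is at most $CL\preceq s$.
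\end{proof}

\section{Coarse Subdivisions Dominate}

We can now establish the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We work on the event in Lemma~\ref{lem:steep}. Along the way we discard further events of total probability at most $Ce^{-L}$.

\smallskip
{\em Step 1: A chain of approximations.}
Put $\eta_j=2^{-j}\sqrt\delta$, and let $J\leq CL$ be the first index with $\eta_J\leq\delta$. For $0\leq j\leq J$, let $\mathcal L_j$ be the union of the sets that Lemma~\ref{lem:list} provides for $\eta_0,\ldots,\eta_j$. Then $|\mathcal L_j|\preceq2^jR$. So the vector $b^j=b(\mathcal L_j)$ lies in a non-random set $\mathcal B_j$ with
$$\log|\mathcal B_j|\,\preceq\,2^jR .$$
The errors $a^j_i=\log\varphi_i-b^j_i$ are nonnegative and nonincreasing in $j$, and they satisfy (\ref{eq:error}) with $\eta=\eta_j$. Since $\sum_iN_i\preceq n$ and $1\leq N_i\leq1/\delta$, we obtain
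\begin{equation}\label{eq:ends}
\|a^0\|_2^2\,\preceq\,R\qquad\hbox{and}\qquad\|a^J\|_1\,\preceq\,R .
\end{equation}
The increment $b^{j+1}-b^j$ lies between $0$ and $a^j$. So the two terms in (\ref{eq:error}) yield a splitting
\begin{equation}\label{eq:split}
b^{j+1}-b^j=v'+v'',\qquad v',v''\geq0,\qquad\|v'\|_2^2\preceq4^{-j}R,\qquad\|v''\|_1\preceq R .
\end{equation}

\smallskip
{\em Step 2: The error is nearly uncorrelated with the weights.}
For each pair in $\mathcal B_j\times\mathcal B_{j+1}$ whose difference has a splitting (\ref{eq:split}), with the constants obtained in Step~1, fix one such splitting in advance. For $\theta\geq0$ we have $\EE\,e^{\theta(1-w_i)}=e^\theta/(1+\theta)\leq e^{\theta^2/2}$. Hence every fixed vector $v'\geq0$ satisfies
$$\PP\Bigl(\sum_i(1-w_i)v_i'>\sqrt{2q}\,\|v'\|_2\Bigr)\leq e^{-q}\qquad\hbox{for }q>0.$$
Take $q=\log|\mathcal B_j|+\log|\mathcal B_{j+1}|+2L$, and use a union bound over all pairs. The vector $v''$ contributes at most $\|v''\|_1$, since $1-w_i\leq1$. Outside an event of probability $Je^{-2L}$, we get
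$$\sum_i(1-w_i)(b_i^{j+1}-b_i^j)\;\preceq\;\sqrt{2^jR\cdot4^{-j}R}+R\;\preceq\;R\qquad\hbox{for all }j<J .$$
Now $a^0$ is the sum of $a^J$ and these increments. In view of (\ref{eq:ends}), this proves
\begin{equation}\label{eq:noise}
\sum_i(1-w_i)\,a_i^0\;\preceq\;R .
\end{equation}

\smallskip
{\em Step 3: Comparing two quadratic forms.}
Let $u\in V_{\Delta(w)}$, and take $\lambda$ as in (\ref{eq:transport}). We have $u=\sum_i\lambda_iu_i$ and $\varphi=\sum_i\lambda_i\varphi_i$. By the Cauchy--Schwarz inequality, $u^2\leq\varphi\sum_i\lambda_iu_i^2/\varphi_i$. On $\Omega$, the bound (\ref{eq:iso}) gives
$$\int\lambda_i\varphi\,d\mu\;\leq\;16Lw_i+\int_{\varphi>16L}\varphi\,d\mu\;\leq\;16Lw_i+CWe^{-4L}\;\leq\;CLw_i .$$
Therefore, with $\kappa=c/L$,
\begin{equation}\label{eq:forms}
\sum_i\frac{w_iu_i^2}{\varphi_i}\;\geq\;\kappa\int u^2d\mu .
\end{equation}

\smallskip
{\em Step 4: Conclusion.}
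For each integer $M'$ with $|M'|\leq CL$ and each $b\in\mathcal B_0$, define
$$g_i(s)\,=\,b_i-\log(M'-s)\qquad\hbox{for }s\leq M'-1,$$
and continue $g_i$ linearly to an increasing $C^1$ function on $\RR$. The logarithm of the number of pairs $(M',b)$ is $\preceq R$. We apply Proposition~\ref{prop:steiner}, Markov's inequality and a union bound. Outside an event of probability $e^{-L}$, every pair whose event $E$ occurs satisfies
\begin{equation}\label{eq:final}
\log(1+\kappa)\cdot\rank\Delta(w)-S\;\preceq\;R .
\end{equation}
Consider the pair $(M,b^0)$. Here $g_i'(y_i)=1/\varphi_i$, so $E$ occurs by (\ref{eq:forms}). Also $g_i(y_i)=-a_i^0$. Using $e^{-a}-1\leq-a+a^2/2$ for $a\geq0$, together with (\ref{eq:ends}) and (\ref{eq:noise}), we find
$$S\;\leq\;\sum_i(1-w_i)a_i^0+\frac12\sum_iw_i(a_i^0)^2\;\preceq\;R .$$
Now (\ref{eq:final}) gives $\rank\Delta(w)\preceq R$. This is the tail bound. For the expectation, take $L=\log n$ and recall that the rank is at most $n$.
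\end{proof}

The theorem constrains the face numbers of the optimal subdivision. Write $f_0(\Delta)$ and $f_0(\sigma)$ for the number of vertices of a subdivision and of a cell. In the next two corollaries, $X$ is any configuration of $n$ points that affinely span $\RR^d$, and $w$ is uniform on the simplex.

\begin{corollary}\label{cor:fvector}
With probability at least $1-C/n$, the cells $\sigma$ of $\Delta=\Delta(w)$ satisfy
$$\sum_{\sigma}\bigl(f_0(\sigma)-d-1\bigr)\;\geq\;f_0(\Delta)-C(\log n)^C\,n^{\frac{d-1}{d+1}} .$$
For $d=2$, on the same event, the number of cells exceeds the number of interior vertices by at most $C(\log n)^Cn^{1/3}$.
\end{corollary}

\begin{proof}
The space $V_\Delta$ is cut out of $\RR^{f_0(\Delta)}$ by $f_0(\sigma)-d-1$ linear equations for each cell. So $\rank(\Delta)\geq f_0(\Delta)-\sum_\sigma(f_0(\sigma)-d-1)$. For $d=2$, suppose $\Delta$ has $f_1$ edges, $f_2$ cells and $k$ boundary vertices. Then $\sum_\sigma f_0(\sigma)=2f_1-k$ and $f_1=f_0+f_2-1$. The lower bound on the rank becomes $f_2-(f_0-k)+2$.
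\end{proof}

\begin{corollary}\label{cor:rare}
Let $\epsilon>0$, and let $n$ be large in terms of $d$ and $\epsilon$. The probability that $\Delta(w)$ is a triangulation with at least $n^{\frac{d-1}{d+1}+\epsilon}$ vertices is at most $\exp(-n^{c\epsilon})$. In particular, for large $n$, the triangulations with $n$ vertices have total probability at most $\exp(-n^c)$. For distinct points in convex position, these are all the triangulations.
\end{corollary}

\begin{proof}
The rank of a triangulation is its number of vertices. Take $L=n^{\epsilon/(2C)}$ in Theorem~\ref{thm:main}(a).
\end{proof}

Since repeated points are allowed, we can also treat weights that fluctuate much less.

\begin{corollary}\label{cor:dirichlet}
Let $w$ have the Dirichlet distribution with positive integer parameters $\alpha_1,\ldots,\alpha_n$. Then Theorem~\ref{thm:main}(a) holds with $n$ replaced by $\alpha_1+\cdots+\alpha_n$.
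\end{corollary}

\begin{proof}
List the point $x_i$ exactly $\alpha_i$ times, and give the copies uniformly random weights. The total weights at the original points have the stated Dirichlet distribution. Merging the copies changes neither the MLE nor the space $V_\Delta$.
\end{proof}

For instance, take all $\alpha_i=\lceil n^\beta\rceil$ with $0<\beta<2/(d-1)$. With probability tending to one, all weights are then $(1+o(1))/n$, and the rank is still $o(n)$.

\section{Points on a Sphere}

In this section we show that the exponent cannot be improved. We construct about $R$ vertices of $P$, each of which controls a cap of mass comparable to its own weight. The height at such a vertex responds strongly to that weight, and (\ref{eq:dof}) converts these responses into rank.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $n$ is large. Put $\epsilon=n^{-1/(d+1)}$, and let $x_1,\ldots,x_m$ be a maximal $10\epsilon$-separated subset of the unit sphere. Then $m$ is within a constant factor of $\epsilon^{-(d-1)}=n\epsilon^2=R$.

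The points of the sphere at distance $2\epsilon$ from $x_k$ form a $(d-2)$-sphere in the hyperplane $x\cdot x_k=1-2\epsilon^2$. Inscribe a regular $(d-1)$-simplex in it. We distribute the remaining $n-m$ points as evenly as possible into $dm$ clusters of distinct points on the unit sphere, one cluster near each vertex of these simplices. Consider the caps
$$D_k=\{x\in P\,:\,x\cdot x_k\geq1-\epsilon^2/2\}.$$
A {\em base} for $x_k$ is the convex hull of $d$ points, one from each of its clusters. If the clusters are small enough, then the following hold for all $k\leq m$:
\begin{enumerate}
\item[(i)] Every base for $x_k$ contains a point within distance $3\epsilon^2$ of $x_k$.
\item[(ii)] The convex hull of $x_k$ and any of its bases meets $D_k$ in volume at least $c\epsilon^{d+1}=c/n$.
\item[(iii)] Every other point $x_i$ satisfies $x_i\cdot x_k\leq1-\epsilon^2$.
\end{enumerate}
By (iii), we have $\lambda_k\geq1/2$ on $D_k$. So (\ref{eq:transport}) implies, for all weights,
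\begin{equation}\label{eq:cap}
\mu(D_k)\,\leq\,2w_k .
\end{equation}

Call $w$ {\em balanced} if $W\leq2n$ and each cluster has weight at least $n/(2dm)$. The cluster sizes grow like a power of $n$, so $w$ is balanced with probability $1-o(1)$. It remains balanced when one of $w_1,\ldots,w_m$ is lowered.

Let $w$ be balanced. By (\ref{eq:iso}) we have $\sum_iw_it_i\leq Cn$. Hence there is a constant $T_0$ such that at least $19m/20$ of the points $x_k$ have a base on which $t\leq T_0$. Let $I$ be the set of these indices $k$. We claim that
\begin{equation}\label{eq:level}
|\max h-\log n|\,\leq\,C .
\end{equation}
The lower bound on $\max h$ follows from $W\geq n/2$ and $P\subseteq\BB$. For the upper bound, suppose that the convex set $\{t\leq T_0\}$ has minimal width $\beta$. The spherical caps of radius $\epsilon$ around the points $x_k$, $k\in I$, are disjoint and have total area at least $c$. By (i), they lie in a slab of width $\beta+C\epsilon$. Such a slab meets the sphere in area at most $C\sqrt{\beta+C\epsilon}$. So $\beta\geq c$, and John's theorem shows that $\{t\leq T_0\}$ has volume at least $c$. Thus $c\,e^{\max h-T_0}\leq W$, and (\ref{eq:level}) follows.

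For $k\in I$, property (i) shows that $|\nabla h|\geq(t_k-T_0)/(3\epsilon^2)$ on every cell containing $x_k$. Here gradients refer to the given coordinates. The superlevel sets of $e^h$ are convex subsets of $\BB$, so their surface areas are at most $C$. By (\ref{eq:transport}), the coarea formula and (\ref{eq:level}),
$$\sum_{k\in I}w_k\max\{t_k-T_0,0\}\;\leq\;3\epsilon^2\int_P|\nabla e^h|\,dx\;\leq\;Cn\epsilon^2\;\leq\;Cm .$$
So there is a constant $T_1\geq T_0$ such that at most $m/20$ indices $k\in I$ have $w_k\geq1$ and $t_k>T_1$.

Call $k$ {\em good} if $w$ is balanced, $k\in I$, $t_k\leq T_1$ and $1\leq w_k\leq2$. Since $e^{-1}-e^{-2}>1/5$, with probability $1-o(1)$ there are at least $m/5-m/20-m/20=m/10$ good indices.

Suppose that $k$ is good. By (ii), (\ref{eq:level}) and the convexity of $t$, we have $\mu(D_k)\geq c_1$ for a constant $0<c_1\leq1$. Lower $w_k$ to $c_1/8$, keeping the other weights fixed, and denote the new solution by $y',h',\mu'$. Then $\mu'(D_k)\leq c_1/4$ by (\ref{eq:cap}). We combine (\ref{eq:monotone}) with the inequality $(a-b)(e^a-e^b)\geq4(e^{a/2}-e^{b/2})^2$ to get
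$$2(y_k-y_k')\;\geq\;4\int_{D_k}\bigl(e^{h/2}-e^{h'/2}\bigr)^2dx\;\geq\;4\Bigl(\sqrt{\mu(D_k)}-\sqrt{\mu'(D_k)}\Bigr)^2\;\geq\;c_1 .$$
As a function of the $k$-th weight, $y_k$ is nondecreasing and locally Lipschitz. Follow it downward from the original weight until it has dropped by exactly $c_1/2$. Along this stretch, the weight stays in $[c_1/8,2]$, and $t_k\leq C$ by (\ref{eq:level}). Therefore
$$\int_0^\infty\frac{w_k}{(1+t_k)^2}\,\frac{\partial y_k}{\partial w_k}\,e^{-w_k}\,dw_k\;\geq\;c .$$
This holds whenever the other weights are such that some value of $w_k$ makes $k$ good. By Fubini's theorem and Proposition~\ref{prop:dof},
$$\EE\bigl[\rank\Delta(w)\bigr]\;\geq\;c\sum_{k=1}^m\EE\Bigl[\frac{w_kK_{kk}}{(1+t_k)^2}\Bigr]\;\geq\;c\sum_{k=1}^m\PP(k\hbox{ is good})\;\geq\;cm .$$
This completes the proof.
\end{proof}

For the vertices of a convex polygon, the number of cells is the rank minus two. The two parts of Theorem~\ref{thm:main} thus describe the experiment of Example~\ref{ex:hexagon} for large polygons.

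\begin{corollary}
Let the weights be uniform on the simplex. The supremum, over all convex $n$-gons, of the expected number of cells in the log-concave MLE is $n^{1/3+o(1)}$.
\end{corollary}

We end with three questions that our methods leave open.

\begin{problem}
For which $d$ can the logarithmic factor in the bound on the expected rank be removed?
\end{problem}

\begin{problem}
Let $X$ be an independent sample from a density on $\RR^d$, and let all weights be equal. Is the rank at most $n^{(d-1)/(d+1)+o(1)}$ with high probability?
\end{problem}

Both inequalities in Section 2 rely on moving the weights. Moving the points instead changes the secondary fan, so a new idea seems to be needed here.

\begin{problem}
For uniformly random weights, what is the largest possible expected number of cells for $n$ points in $\RR^d$? For $d=2$, Corollary~\ref{cor:fvector} reduces this to counting interior vertices.
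\end{problem}

\begin{small}
\begin{thebibliography}{99}

\bibitem{ADSSV} B.~Axelrod, I.~Diakonikolas, A.~Sidiropoulos, A.~Stewart and G.~Valiant: A polynomial time algorithm for log-concave maximum likelihood via locally exponential families, arXiv:1907.08306.

\bibitem{BS} L.~Billera and B.~Sturmfels: Fiber polytopes, {\em Annals of Mathematics} {\bf 135} (1992) 527--549.

\bibitem{BI} E.~Bronshtein and L.~Ivanov: The approximation of convex sets by polyhedra, {\em Siberian Mathematical Journal} {\bf 16} (1975) 852--853.

\bibitem{CLS} X.~Chen, Q.~Lin and B.~Sen: On degrees of freedom of projection estimators with applications to multivariate nonparametric regression, arXiv:1509.01877.

\bibitem{CSS} M.~Cule, R.~Samworth and M.~Stewart: Maximum likelihood estimation of a multi-dimensional log-concave density, {\em J.~Royal Statistical Society B} {\bf 72} (2010) 545--607.

\bibitem{DRS} J.~De Loera, J.~Rambau and F.~Santos: {\em Triangulations: Structures for Algorithms and Applications}, Springer, 2010.

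\bibitem{Dud} R.~Dudley: Metric entropy of some classes of sets with differentiable boundaries, {\em J.~Approximation Theory} {\bf 10} (1974) 227--236.

\bibitem{GHK} A.~Grosdos, A.~Heaton, K.~Kubjas, O.~Kuznetsova, G.~Scholten and M.-S.~Sorea: Exact solutions in log-concave maximum likelihood estimation, arXiv:2003.04840.

\bibitem{HSW} Y.~Han, Y.~Shen and Y.~Wu: Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions, arXiv:2610.40566.

\bibitem{Jia} H.~Jiang: Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures, arXiv:2610.01088.

\bibitem{KS} A.~Kim and R.~Samworth: Global rates of convergence in log-concave density estimation, {\em Annals of Statistics} {\bf 44} (2016) 2756--2779.

\bibitem{KDR} G.~Kur, Y.~Dagan and A.~Rakhlin: Optimality of maximum likelihood for log-concave density estimation and bounded convex regression, arXiv:1903.05315.

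\bibitem{MW} M.~Meyer and M.~Woodroofe: On the degrees of freedom in shape-restricted regression, {\em Annals of Statistics} {\bf 28} (2000) 1083--1104.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu: Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244.

\bibitem{RSU} E.~Robeva, B.~Sturmfels and C.~Uhler: Geometry of log-concave density estimation, arXiv:1704.01910.

\bibitem{Rub} D.~Rubin: The Bayesian bootstrap, {\em Annals of Statistics} {\bf 9} (1981) 130--134.

\bibitem{Vit} R.~Vitale: The Wills functional and Gaussian processes, {\em Annals of Probability} {\bf 24} (1996) 2172--2178.

\end{thebibliography}
\end{small}

\end{document}
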